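# A DIRECT PROOF OF LOCAL CONVERGENCE OF INEXACT RESTORATION UNDER MULTIPLIER UNIQUENESS AND SECOND-ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Izmailov, Kurennoy and Solodov proved that the inexact restoration method, with superlinearly small tolerances and localized steps, is well defined and converges superlinearly near a stationary point that has a unique Lagrange multiplier and satisfies the second-order sufficient condition. The data are assumed twice differentiable near this point, with second derivatives continuous at it. We give a short, self-contained proof of their theorem, using no perturbed sequential quadratic programming (SQP) framework, no generalized equations and no stability theory for constraint systems. The proof also shows that the dual steps need not be localized, and that quadratically small tolerances give a quadratic rate without Lipschitz second derivatives. A brief additional argument recovers their theorem on composite-step SQP under its original assumptions.

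## 1 Introduction

This note concerns two-phase methods for the problem

$$
\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ x\ge 0, \tag{1.1}
$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$. Put $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, and for $u=(x,\lambda,\mu)\in\mathbb R^n\times\mathbb R^l\times\mathbb R^n$ define the residual

$$
F(u)=\left(\frac{\partial L}{\partial x}(x,\lambda)-\mu,\ h(x)\right).
$$

Call $u$ *complementary* if $x\ge0$, $\mu\ge0$ and $\langle\mu,x\rangle=0$. The Karush–Kuhn–Tucker (KKT) system of (1.1) then reads

$$
F(u)=0,\qquad u\text{ is complementary}. \tag{1.2}
$$

When (1.2) holds, $x$ is a stationary point and $(\lambda,\mu)$ is a Lagrange multiplier for it.

An iteration of inexact restoration [10, 2] first moves to a nearly feasible point $\pi\ge0$. It then approximately minimizes the Lagrangian over the nonnegative points of the tangent plane through $\pi$. Birgin and Martínez [2] analyzed local convergence without regularity conditions, taking the existence of suitable subproblem solutions as a hypothesis. Izmailov, Kurennoy and Solodov [7, Theorem 4.1] established both existence and superlinear convergence of localized iterates under assumptions (A1)–(A3) below. We reprove that theorem.

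The proof in [7], the only one we know, rewrites the iteration as a perturbed SQP step and checks a list of conditions on the perturbation. It then invokes a general theorem [7, Theorem 2.1], which in turn rests on the inexact Josephy–Newton theory for generalized equations [8, 9]. Analyses of this type go back to Bonnans [3]. Besides an error bound, they require a nearby primal-dual solution of each subproblem. This is customarily obtained in three steps: the perturbed constraints have a nearby feasible point, a local minimizer persists, and its multipliers converge. The recent elementary treatment of SQP in [11] avoids generalized equations, but quotes a sensitivity theorem under stronger assumptions and refers back to [3, 9] for those used here.

For inexact restoration, the reduction to SQP and two of the three steps can be omitted. The residual $F$ at the new iterate can be estimated straight from the definition of the method. No feasible point has to be constructed, since $\pi$ is one. The multipliers need no separate study, since the error bound holds for *all* multipliers once the primal point is near the solution.

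Section 2 proves the error bound and the persistence of minimizers. Section 3 deduces [7, Theorem 4.1] in a slightly stronger form, with exact restoration [7, Theorem 3.1] as a special case. Section 4, which is not needed for the main result, treats composite-step SQP [7, Theorem 6.1]. We neither use nor reprove the general perturbed SQP theorems quoted in [7], or the a posteriori primal rate in [7, Theorem 3.2].

It remains to fix the setting. Throughout, $\bar u=(\bar x,\bar\lambda,\bar\mu)$ solves (1.2), norms are Euclidean, and

$$
B=h'(\bar x),\quad H=\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda),\quad A=\{i\mid\bar x_i=0\},\quad N=\{i\mid \bar x_i>0\}.
$$

The assumptions are those of [7]:

- **(A1)** $f$ and $h$ are twice differentiable near $\bar x$, and their second derivatives are continuous at $\bar x$.
- **(A2)** $(\bar\lambda,\bar\mu)$ is the only Lagrange multiplier for $\bar x$ (the strict Mangasarian–Fromovitz constraint qualification).
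- **(A3)** $\langle H\xi,\xi\rangle>0$ for every nonzero $\xi$ in the critical cone
$$
C=\{\xi\mid B\xi=0,\ \xi_A\ge0,\ \langle\bar\mu,\xi\rangle\le0\}.
$$

This is the usual critical cone, because $f'(\bar x)=\bar\mu-B^{\mathrm T}\bar\lambda$. By (A1), $F$ is differentiable near $\bar u$, $F'$ is continuous at $\bar u$, and $h'$ is Lipschitz near $\bar x$.

For $\varphi:\mathbb R_+\to\mathbb R_+$, the estimates $\varphi(t)=o(t)$ and $\varphi(t)=O(t^2)$ refer to all small $t\ge0$, so they include $\varphi(0)=0$. Convergence rates are Q-rates of the primal-dual sequence.

Apart from calculus and compactness, we use one textbook consequence of the Farkas lemma: *a local minimizer of a continuously differentiable function subject to finitely many linear constraints has Lagrange multipliers* (see, e.g., [1, Chapter 3]).

## 2 An error bound and persistence of minimizers

For $u$ near $\bar u$, the following bound is well known; see [3] and [4, Theorem 7.1]. Osmolovskii and Veliov [12, Theorem 2.3] state a version that localizes only $x$ and the residual. We use the customary normalization argument, arranged so that neither the multipliers nor the residual need be restricted.

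**Lemma 2.1** *Under (A1)–(A3), there exist $\rho>0$ and $c>0$ such that*

$$
\|u-\bar u\|\le c\|F(u)\|\quad\text{for all complementary } u \text{ with } \|x-\bar x\|\le\rho. \tag{2.1}
$$

**Proof.** Otherwise there are complementary $u^j$ with $x^j\to\bar x$ and $t_j:=\|u^j-\bar u\|>j\|F(u^j)\|$. The numbers $t_j$ need not be small. Passing to a subsequence, let $(u^j-\bar u)/t_j\to(\xi,\eta,\zeta)\ne0$. Since $F$ is affine in the multipliers,

$$
F(u^j)=\Big(H(x^j-\bar x)+(h'(x^j))^{\mathrm T}(\lambda^j-\bar\lambda)-(\mu^j-\bar\mu),\ B(x^j-\bar x)\Big)+o(\|x^j-\bar x\|).
$$

Dividing by $t_j\ge\|x^j-\bar x\|$ and taking limits gives

$$
H\xi+B^{\mathrm T}\eta=\zeta,\qquad B\xi=0. \tag{2.2}
$$

For large $j$ we have $x^j_N>0$, and so $\mu^j_N=0$. Together with $x^j\ge0$ and $\mu^j\ge0$, this yields

$$
\xi_A\ge0,\qquad \zeta_N=0,\qquad \zeta_i\ge0\ \text{ whenever }\bar\mu_i=0. \tag{2.3}
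$$

It also yields $\langle\mu^j,x^j-\bar x\rangle=0$, whence

$$
0\le\langle\bar\mu,x^j-\bar x\rangle=-\langle\mu^j-\bar\mu,x^j-\bar x\rangle\le t_j\|x^j-\bar x\|.
$$

Division by $t_j$ shows that $\langle\bar\mu,\xi\rangle=0$, and division by $t_j^2$ shows that $\langle\zeta,\xi\rangle\le0$. Thus $\xi\in C$ and, by (2.2), $\langle H\xi,\xi\rangle=\langle\zeta,\xi\rangle\le0$. By (A3), $\xi=0$.

Now $(\eta,\zeta)\neq0$, and (2.2), (2.3) show that $(\bar\lambda+t\eta,\bar\mu+t\zeta)$ is a Lagrange multiplier for $\bar x$ for all small $t>0$. This contradicts (A2). ∎

The second lemma is the classical persistence of a strict local minimizer (cf. Robinson [15]), in the easy case where a nearby feasible point is given.

**Lemma 2.2** *Assume (A1) and (A3). Let $B_j\to B$ and $p^j\to\bar x$, with $p^j\ge0$. Let continuously differentiable functions $q_j$ converge, uniformly on a neighbourhood of $\bar x$, to a function $q$ with*

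$$
q(\bar x+\xi)=q(\bar x)+\langle\bar\mu,\xi\rangle+\tfrac12\langle H\xi,\xi\rangle+o(\|\xi\|^2). \tag{2.4}
$$

*Then, for large $j$, the problems*

$$
\text{minimize } q_j(z)\quad\text{subject to } B_j(z-p^j)=0,\ z\ge0 \tag{2.5}
$$

*have local minimizers $z^j\to\bar x$, and these have Lagrange multipliers.*

**Proof.** First, $\bar x$ is a strict local minimizer of $q$ on $T=\{z\ge0\mid B(z-\bar x)=0\}$. If not, by (2.4) there are points $\bar x+t_i\xi^i\in T$ with $t_i\downarrow0$, $\|\xi^i\|=1$, $\xi^i\to\xi$ and

$$
\langle\bar\mu,\xi^i\rangle+\tfrac12t_i\langle H\xi^i,\xi^i\rangle\le o(t_i).
$$

Since $\xi^i_A\ge0$, the first term is nonnegative. Hence $\xi\in C\setminus\{0\}$ and $\langle H\xi,\xi\rangle\le0$, contrary to (A3).

Take a small closed ball $V$ around $\bar x$ on which $q_j\to q$ uniformly, and such that $\bar x$ is the only minimizer of $q$ on $T\cap V$. For large $j$, the feasible points of (2.5) in $V$ form a compact set containing $p^j$. Let $z^j$ minimize $q_j$ on this set. As $q_j(z^j)\le q_j(p^j)$, every accumulation point $z$ of $\{z^j\}$ satisfies $z\in T\cap V$ and $q(z)\le q(\bar x)$. Therefore $z^j\to\bar x$.

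Eventually $z^j$ is interior to $V$, so it is a local minimizer of (2.5). Multipliers exist because the constraints are linear. ∎

## 3 Inexact restoration

The method below is [7, Algorithm 4.1], written in terms of the new multipliers instead of their increments.

**Algorithm 3.1** Given $\varphi_0,\varphi_1,\varphi_2:\mathbb R_+\to\mathbb R_+$ and $u^0$, pass from $u=u^k$ to $u^+=(x^+,\lambda^+,\mu^+)=u^{k+1}$ as follows.

1. (Feasibility phase.) Stop if $u$ solves (1.2). Otherwise find $\pi=\pi^k$ with
$$
\|h(\pi)\|\le\varphi_0(\|h(x)\|),\qquad\pi\ge0. \tag{3.1}
$$

2. (Optimality phase.) Stop if $(\pi,\lambda,\mu)$ solves (1.2). Otherwise find a complementary $u^+$ with
$$
\left\|\frac{\partial L}{\partial x}(x^+,\lambda)+(h'(\pi))^{\mathrm T}(\lambda^+-\lambda)-\mu^+\right\|\le\varphi_1\left(\left\|\frac{\partial L}{\partial x}(\pi,\lambda)-\mu\right\|\right), \tag{3.2}
$$
$$
\|h'(\pi)(x^+-\pi)\|\le\varphi_2\left(\left\|\frac{\partial L}{\partial x}(\pi,\lambda)-\mu\right\|\right). \tag{3.3}
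$$

The second phase relaxes the KKT system of the problem

$$
\text{minimize}_z\ L(z,\lambda)\quad\text{subject to } h'(\pi)(z-\pi)=0,\ z\ge0. \tag{3.4}
$$

Indeed, if $x^+$ is stationary for (3.4) with multiplier $(\eta,\mu^+)$, then $u^+=(x^+,\lambda+\eta,\mu^+)$ is complementary and makes the left-hand sides of (3.2) and (3.3) vanish.

For given $K$ and $\delta$, we consider the localization conditions

$$
\|\pi-x\|\le K\|u-\bar u\|, \tag{3.5}
$$

$$
\|x^+-x\|\le\delta. \tag{3.6}
$$

**Theorem 3.1** *Assume (A1)–(A3). Let $K\ge1$ and $\varphi_i(t)=o(t)$ for $i=0,1,2$. Then there exist $\varepsilon>0$ and $\delta>0$ with the following properties.*

*(a) Every run of Algorithm 3.1 that starts with $\|u^0-\bar u\|\le\varepsilon$ and satisfies (3.5), (3.6) at each iteration has $\|u^k-\bar u\|\le\varepsilon$ throughout. It either stops at $\bar u$ or converges to $\bar u$ superlinearly. The rate is quadratic if $\varphi_i(t)=O(t^2)$ for $i=0,1,2$.*

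*(b) If $\|u-\bar u\|\le\varepsilon$, then some $\pi$ satisfies (3.1) and (3.5). For every such $\pi$, there is a complementary $u^+$ satisfying (3.2), (3.3) and $\|u^+-u\|\le\delta$. Consequently, from every $u^0$ with $\|u^0-\bar u\|\le\varepsilon$ there is a run as in (a) with $\|u^{k+1}-u^k\|\le\delta$ at each iteration.*

**Proof.** Take $c$ and $\rho$ from Lemma 2.1. Decrease $\rho$ so that $h'$ is Lipschitz, with constant $\ell>0$, on $U=\{x\mid\|x-\bar x\|\le\rho\}$. Set

$$
\delta=\min\left\{\frac\rho2,\ \frac1{8c\ell}\right\},\qquad\text{and let}\quad 0<\varepsilon\le\frac{\delta}{2(K+1)}.
$$

(a) Consider one iteration satisfying (3.5) and (3.6), and write

$$
e=\|u-\bar u\|,\quad e_+=\|u^+-\bar u\|,\quad s=\|x^+-\pi\|,\quad a=(K+1)e.
$$

Suppose that $e\le\varepsilon$. Then $\|\pi-\bar x\|\le a\le\delta/2$ and $\|x^+-\bar x\|\le\delta+e$, so $\pi,x^+\in U$.

Let $\tau$ be the sum of the three tolerances on the right of (3.1)–(3.3). The arguments of the $\varphi_i$ are bounded by $\|F(u)\|$ or $\|F(\pi,\lambda,\mu)\|$, and hence are $O(e)$. Thus $\tau=o(e)$, uniformly in the choice of $\pi$. Likewise, $\tau=O(e^2)$ if all $\varphi_i(t)=O(t^2)$.

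The first component of $F(u^+)$ differs from the vector on the left of (3.2) by exactly

$$
(h'(x^+)-h'(\pi))^{\mathrm T}(\lambda^+-\lambda).
$$

The second component, $h(x^+)$, differs from $h(\pi)+h'(\pi)(x^+-\pi)$ by at most $\ell s^2$ in norm. So Lemma 2.1 gives

$$
e_+\le c\tau+c\ell s\,\big(\|\lambda^+-\lambda\|+s\big). \tag{3.7}
$$

Both $s$ and $\|\lambda^+-\lambda\|$ are at most $e_++a$, and also $s\le\delta+a$. Therefore

$$
s\big(\|\lambda^+-\lambda\|+s\big)\le2se_++2sa\le2(\delta+a)e_++2(e_++a)a\le4\delta e_++2a^2.
$$

Since $4c\ell\delta\le1/2$, substitution in (3.7) yields

$$
e_+\le2c\tau+4c\ell(K+1)^2e^2. \tag{3.8}
$$

Decrease $\varepsilon$ so that the right-hand side is at most $e/2$ whenever $e\le\varepsilon$. By induction, $\|u^k-\bar u\|\le2^{-k}\varepsilon$, and (3.8) gives both rates. If the run stops, it does so at a solution of (1.2) with primal part in $U$, which is $\bar u$ by (2.1).

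(b) As $K\ge1$, the point $\pi=\bar x$ satisfies (3.1) and (3.5). So does any projection of $x$ onto the feasible set of (1.1).

For arbitrary sequences $\lambda^j\to\bar\lambda$ and $\pi^j\to\bar x$ with $\pi^j\ge0$, Lemma 2.2 applies with $q_j=L(\cdot,\lambda^j)$, $B_j=h'(\pi^j)$ and $p^j=\pi^j$. Hence, after a further decrease of $\varepsilon$, problem (3.4) has a stationary point $x^+$ with $\|x^+-\bar x\|\le\delta/2$ whenever $e\le\varepsilon$ and $\pi\ge0$ satisfies (3.5).

With any of its multipliers, $x^+$ gives a complementary $u^+$ satisfying (3.2), (3.3) and (3.6). The proof of (a) now shows that $e_+\le e/2$. Thus $\|u^+-u\|\le3e/2\le\delta$, and the construction can be repeated from $u^+$. ∎

Theorem 3.1 contains every assertion of [7, Theorem 4.1], and dispenses with three of its requirements:

- the bound on the dual step, which now follows from (3.6) through (3.8);
- the Lipschitz condition on second derivatives for the quadratic rate;
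- the assumption that equal iterates produce equal points $\pi$.

Estimating the new residual by products of step lengths, as in (3.7), is an old idea. It is used for the linearly constrained Lagrangian method in [13] and for inexact restoration in [2]. The former method is analyzed with merely Lipschitz first derivatives in [6], so the gain in smoothness has a precedent.

In the *exact restoration method* [7, Algorithm 3.1], $\pi$ is a projection of $x$ onto the feasible set, and $u^+$ comes from a stationary point of (3.4) and its multiplier. Such iterations are instances of Algorithm 3.1 with $\varphi_i\equiv0$ and $K=1$, and the proof of (b) constructs iterations of this kind. We obtain the following form of [7, Theorem 3.1].

**Corollary 3.1** *Under (A1)–(A3), there exist $\varepsilon>0$ and $\delta>0$ such that every run of the exact restoration method with $\|u^0-\bar u\|\le\varepsilon$ that satisfies (3.6) at each iteration stops at $\bar u$ or converges to $\bar u$ quadratically. From each such $u^0$ there is a run with $\|u^{k+1}-u^k\|\le\delta$ at each iteration.*

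Assumption (A2) entered only in the last line of the proof of Lemma 2.1. Without it, (3.4) still has stationary points near $\bar x$, but their multipliers are no longer controlled. This agrees with the degenerate behaviour shown in [7, Example 5.1].

## 4 Composite-step SQP

The same two lemmas apply to [7, Algorithm 6.1]. Here $\pi$ need not be nonnegative, so feasibility of the second subproblem requires an argument.

**Algorithm 4.1** Given $\varphi_0,\varphi_1,\varphi_2:\mathbb R_+\to\mathbb R_+$ and $u^0$, pass from $u=u^k$ to $u^+=u^{k+1}$ as follows.

1. (Normal phase.) Stop if $u$ solves (1.2). Otherwise find $\pi$ with
$$
\|h(x)+h'(x)(\pi-x)\|\le\varphi_0(\|F(u)\|). \tag{4.1}
$$

2. (Tangential phase.) Find a complementary $u^+$ with
$$
\left\|f'(x)+\frac{\partial^2L}{\partial x^2}(x,\lambda)(x^+-x)+(h'(x))^{\mathrm T}\lambda^+-\mu^+\right\|\le\varphi_1(\|F(u)\|), \tag{4.2}
$$
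$$
\|h'(x)(x^+-\pi)\|\le\varphi_2(\|F(u)\|). \tag{4.3}
$$

Consider the quadratic program

$$
\text{minimize } \langle f'(\bar x),x-\bar x\rangle+\tfrac12\langle H(x-\bar x),x-\bar x\rangle\quad\text{subject to } B(x-\bar x)=0,\ x\ge0.
$$

At $\bar x$ it has the same multipliers, critical cone and Hessian of the Lagrangian as (1.1). Its residual is $F'(\bar u)(u-\bar u)$. Under (A1)–(A3), Lemma 2.1 applied to this program provides $\rho,c>0$ such that

$$
\|u-\bar u\|\le c\|F'(\bar u)(u-\bar u)\|\quad\text{for all complementary } u\text{ with }\|x-\bar x\|\le\rho. \tag{4.4}
$$

The choice $u=(\bar x,\bar\lambda+\eta,\bar\mu+\zeta)$ gives, in particular,

$$
\|\eta\|\le c\|B^{\mathrm T}\eta-\zeta\|\quad\text{whenever }\zeta\ge0,\ \zeta_N=0. \tag{4.5}
$$

The feasibility statement we need is an instance of Robinson's stability theorem [14]. We derive it from (4.5) by a standard penalization argument, in the spirit of Ioffe [5].

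**Theorem 4.1** *Assume (A1)–(A3), and let $\varphi_i(t)=o(t)$ for $i=0,1,2$. Then there exist $\varepsilon>0$ and $\delta>0$ with the following properties.*

*(a) Every run of Algorithm 4.1 that starts with $\|u^0-\bar u\|\le\varepsilon$ and satisfies (3.6) at each iteration has $\|u^k-\bar u\|\le\varepsilon$ throughout. It either stops at $\bar u$ or converges to $\bar u$ superlinearly. The rate is quadratic if all $\varphi_i(t)=O(t^2)$ and*

$$
\|f''(x)-f''(\bar x)\|+\|h''(x)-h''(\bar x)\|=O(\|x-\bar x\|).
$$

*(b) If $\|u-\bar u\|\le\varepsilon$, then some $\pi$ satisfies (4.1). For every such $\pi$, there is a complementary $u^+$ satisfying (4.2), (4.3) and $\|u^+-u\|\le\delta$. Consequently, from every $u^0$ with $\|u^0-\bar u\|\le\varepsilon$ there is a run with $\|u^{k+1}-u^k\|\le\delta$ at each iteration.*

**Proof.** Set $\delta=\rho/2$. Take $\varepsilon\le\delta/2$ so small that $\|F'(u)-F'(\bar u)\|\le1/(2c)$ whenever $e=\|u-\bar u\|\le\varepsilon$.

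(a) Let $\tau$ be the sum of the right-hand sides of (4.1)–(4.3). These conditions imply $\|F(u)+F'(u)(u^+-u)\|\le\tau$. If $e\le\varepsilon$ and (3.6) holds, then (4.4) applies to $u^+$, and

$$
\|u^+-\bar u\|\le2c\|F'(u)(u^+-\bar u)\|\le2c\tau+2c\|F(u)-F'(u)(u-\bar u)\|.
$$

The right-hand side is $o(e)$. Under the additional hypotheses we have $\|F'(u)-F'(\bar u)\|=O(e)$, so it is $O(e^2)$ by the mean-value theorem. Decrease $\varepsilon$ so that it is at most $e/2$ for $e\le\varepsilon$. Convergence and the rates follow by induction. For small $\varepsilon$, Lemma 2.1 shows that the run can stop only at $\bar u$.

(b) By (4.5) with $\zeta=0$, the matrix $B$ has full row rank. So does $h'(x)$ for $x$ near $\bar x$, and then (4.1) is solvable.

Take any $u^j\to\bar u$ and any corresponding $\pi^j$ satisfying (4.1). Put $B_j=h'(x^j)$ and $g_j(z)=B_j(z-\pi^j)$. By (4.1), $g_j(\bar x)\to0$. Let $p^j$ minimize the coercive function $\frac12\|z-\bar x\|^2+\|g_j(z)\|$ over $z\ge0$. Comparison with $z=\bar x$ shows that $p^j\to\bar x$.

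Suppose that $j$ is large and $g_j(p^j)\ne0$, and put $\eta=g_j(p^j)/\|g_j(p^j)\|$. The gradient $\zeta=p^j-\bar x+B_j^{\mathrm T}\eta$ of the minimized function at $p^j$ is nonnegative, and $\zeta_N=0$ because $p^j_N>0$. Then (4.5) gives

$$
1\le c\big(\|B_j-B\|+\|p^j-\bar x\|\big),
$$

which is impossible for large $j$. Hence eventually $g_j(p^j)=0$, that is, $g_j(z)=B_j(z-p^j)$.

Now apply Lemma 2.2 with

$$
q_j(z)=\left\langle\frac{\partial L}{\partial x}(x^j,\lambda^j),z-x^j\right\rangle+\frac12\left\langle\frac{\partial^2L}{\partial x^2}(x^j,\lambda^j)(z-x^j),z-x^j\right\rangle.
$$

It gives stationary points $z^j\to\bar x$ with multipliers $(\eta^j,\nu^j)$. The triple $(z^j,\lambda^j+\eta^j,\nu^j)$ is complementary and makes the left-hand sides of (4.2) and (4.3) vanish.

The sequences were arbitrary. So, for $\varepsilon$ small enough, every $u$ with $e\le\varepsilon$ and every $\pi$ satisfying (4.1) admit a solution $u^+$ of the tangential phase with $\|x^+-\bar x\|\le\delta/2$. Then (3.6) holds, and the proof of (a) gives $\|u^+-\bar u\|\le e/2$. Thus $\|u^+-u\|\le3e/2\le\delta$, and the construction can be repeated from $u^+$. ∎

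## References

[1] D.P. Bertsekas. Nonlinear Programming. Second edition. Athena Scientific, Belmont, 1999.

[2] E.G. Birgin and J.M. Martínez. Local convergence of an inexact-restoration method and numerical experiments. J. Optim. Theory Appl. 127 (2005), 229–247.

[3] J.F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl. Math. Optim. 29 (1994), 161–186.

[4] R. Cibulka, A.L. Dontchev, and A.Y. Kruger. Strong metric subregularity of mappings in variational analysis and optimization. J. Math. Anal. Appl. 457 (2018), 1247–1282. arXiv:1701.02078.

[5] A.D. Ioffe. Regular points of Lipschitz functions. Trans. Amer. Math. Soc. 251 (1979), 61–69.

[6] A.F. Izmailov and A.S. Kurennoy. Abstract Newtonian frameworks and their applications. SIAM J. Optim. 23 (2013), 2369–2396.

[7] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. Some composite-step constrained optimization methods interpreted via the perturbed sequential quadratic programming framework. Optim. Methods Softw. 30 (2015), 461–477. Statement numbers refer to the preprint revised March 3, 2014.

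[8] A.F. Izmailov and M.V. Solodov. Inexact Josephy–Newton framework for generalized equations and its applications to local analysis of Newtonian methods for constrained optimization. Comput. Optim. Appl. 46 (2010), 347–368.

[9] A.F. Izmailov and M.V. Solodov. Newton-Type Methods for Optimization and Variational Problems. Springer, 2014.

[10] J.M. Martínez and E.A. Pilotta. Inexact restoration algorithms for constrained optimization. J. Optim. Theory Appl. 104 (2000), 135–163.

[11] A. Nurkanović. Local convergence results for sequential quadratic programming with complementarity constraints. arXiv:2604.18192, 2026.

[12] N.P. Osmolovskii and V.M. Veliov. Strong metric subregularity of the optimality mapping and second-order sufficient optimality conditions in extremal problems with constraints. arXiv:2411.09395, 2024.

[13] S.M. Robinson. A quadratically-convergent algorithm for general nonlinear programming problems. Math. Program. 3 (1972), 145–156.

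[14] S.M. Robinson. Stability theory for systems of inequalities. Part I: Linear systems. SIAM J. Numer. Anal. 12 (1975), 754–769.

[15] S.M. Robinson. Generalized equations and their solutions, Part II: Applications to nonlinear programming. Math. Program. Study 19 (1982), 200–221.
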